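# SUPERLINEAR CONVERGENCE OF POLICY IMPROVEMENT FOR TYPICAL COSTS IN A CLASS OF PIECEWISE LINEAR DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Sawaki's algorithm for piecewise linear dynamic programs alternates one improvement of the policy with $k_n$ steps of evaluation. We bound its rate of convergence on a continuous state space with finitely many actions and signals. We assume that the dynamics forget the initial state exponentially, and that the cost ranges over a finite-dimensional space which separates the actions. For almost every cost in that space, policy improvement then has uniform error at most $\exp(-\text{const}\cdot n^{1+\eta})$ for large $n$, where $\eta>0$. On an interval the error is doubly exponentially small.

These rates hold for partially observable Markov decision processes with positive transition matrices in three cases:

- linear costs and a discount factor below $1/2$;
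- linear costs and any discount factor, when all actions but one are inspections or replacements;
- piecewise linear costs on a fine triangulation, any discount factor, and almost all dynamics.

Examples show that neither "almost every" nor forgetting can be omitted.

## 1. Introduction

Howard [10], Denardo [5], and Puterman and Shin [14] develop successive approximation, policy improvement, and the methods between them. Sawaki [17] carries these methods to continuous state spaces by working with piecewise linear costs and piecewise constant policies. His main application is the partially observable Markov decision process (POMDP). His algorithm evaluates the $n$-th policy for $k_n$ steps, and he proves that it converges for every choice of the $k_n$.

This leaves open whether a large $k_n$ gains anything. With discount factor $\beta$, the contraction argument gives the error bound $O(\beta^n)$ for successive approximation ($k_n=1$), and the same bound for policy improvement ($k_n=\infty$).

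Puterman and Brumelle [13] identify policy improvement with Newton's method. They obtain faster convergence when the transition operator of the improved policy depends regularly, in operator norm, on the cost function. This hypothesis generally fails in a POMDP, since changing the action at a single belief can move the operator by 2 in norm.

Later superlinear results treat finite state spaces (Bokanowski, Maroso and Zidani [4], Gargiani et al. [7]), interpolated models with continuous controls (Santos and Rust [16]), and diffusions, where evaluation smooths (Ito, Reisinger and Zhang [11], Gomes et al. [8]). The iteration bounds of Ye [21] and Scherrer [18] grow with the number of states. Sondik [20] and Hansen [9] prove convergence of other versions of policy improvement for POMDPs. We know of no earlier superlinear rate for a continuum of beliefs with finitely many actions and signals.

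In this paper we prove such rates for the three classes of POMDPs listed in the abstract. For almost every cost in each class, the following hold in the supremum norm.

1. Policy improvement reaches accuracy $\varepsilon$ in $O((\log 1/\varepsilon)^{1/(1+\eta)})$ iterations, for some $\eta>0$. The finite choice $k_n=n+1$ does the same.
2. With two hidden states, $O(\log\log 1/\varepsilon)$ iterations suffice, provided $k_n\ge 2^n$.
3. If $k_n$ is constant or grows slowly enough, the error is at most $\beta^{(1-o(1))(k_0+\dots+k_{n-1})}$, and this exponent is best possible. A step of evaluation is then asymptotically worth a full step of minimization.

Only finitely many cost parameters are varied, and no assumption is made on the shape of the optimal policy. The bounds count iterations, not arithmetic operations.

The proof has two parts. First, slow convergence forces some path of states to pass very often through near ties between actions. Second, such a path exists only for exceptional costs. A union bound over paths cannot show this, because there are too many paths. We use the fact that the actions and signals preceding a near tie determine many digits of a cost parameter. A path with frequent near ties would repeat these digits on every time scale, and a finite alphabet has no room for that.

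This counting idea is related to the capacity bound for priority encoding of Albanese et al. [1]. Sets which every orbit visits rarely are studied by Shub and Weiss [19], and typical discontinuities of piecewise contractions by Nogueira, Pires and Rosales [12]. Farahmand [6] derives improved error bounds from an assumed scarcity of near ties.

Section 2 proves that near ties are rare. Section 3 applies this to POMDPs. Section 4 derives the rates, with the main result in Theorem 3. Section 5 gives slowly converging examples and concluding remarks.

## 2. Dynamic Programs with Forgetting

The state space $\Omega$ is a compact convex polyhedron of positive dimension. The set $A$ of actions and the set $\Theta$ of signals are finite, with $|A|\ge2$. Put $B=|A||\Theta|$ and fix $0<\beta<1$. For bounded $v:\Omega\to\mathbb R$ the loss function is

$$h(x,a,v)=c(x,a)+\beta\sum_{\theta}p(\theta|x,a)\,v(T_{a\theta}x).$$

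Here $T_{a\theta}:\Omega\to\Omega$, and $c$ and $p\ge0$ are Lipschitz in $x$. We require $\sum_\theta p(\theta|x,a)\le1$. A deficit in this sum represents termination.

Write $(U_\delta v)(x)=h(x,\delta(x),v)$ for a policy $\delta:\Omega\to A$, and $(U_*v)(x)=\min_a h(x,a,v)$. These are monotone $\beta$-contractions in the supremum norm. Their fixed points are $v^\delta$ and $v^*=\min_\delta v^\delta$. Define

$$Q(x,a)=h(x,a,v^*),\qquad g(x)=\min_{a\ne b}|Q(x,a)-Q(x,b)|.$$

We write $Q(x,a;c)$ and $v^*_c$ when the cost varies.

A *word* $w=w_1\cdots w_m$ is a sequence of letters from $A\times\Theta$. Its length is $|w|=m$, and $T_w=T_{w_m}\circ\dots\circ T_{w_1}$. A *path* of length $m$ is a sequence $x_0,\dots,x_m$ with $x_t=T_{w_t}x_{t-1}$ for some word $w$.

**Assumption I (A.I, forgetting).** There are $L\ge1$ and $0<\lambda<1$ such that $|T_wx-T_wx'|\le L\lambda^{|w|}|x-x'|$ for all $w,x,x'$.

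Let $\mathcal C$ be a finite-dimensional linear space of Lipschitz costs, with Lebesgue measure.

**Assumption II (A.II, separation).** For each $z\in\Omega$ and each pair $a\ne b$, there are a closed ball $F$ about $z$ in $\Omega$, a direction $\psi\in\mathcal C$, and $\kappa>0$ such that $G(x;c)=Q(x,b;c)-Q(x,a;c)$ satisfies

$$G(x;c+s\psi)-G(x;c)\ge\kappa s\qquad(x\in F,\ c\in\mathcal C,\ s\ge0).\tag{1}$$

The order of $a$ and $b$ is immaterial, since $\psi$ may be replaced by $-\psi$.

We say that a cost has *ties of order* $f(\ell)$ if for every $M>0$ there is $C$ with the following property. On every path $x_0,\dots,x_\ell$ with $\ell\ge1$, at most $Cf(\ell)$ times $t$ satisfy

$$g(x_t)\le M\beta^{\ell-t}.\tag{2}$$

**Theorem 1.** Suppose that (A.I) and (A.II) hold.

(i) There is $\zeta\in(0,1)$, depending only on $\lambda$ and $B$, such that almost every $c\in\mathcal C$ has ties of order $\ell^{1-\zeta}$.

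(ii) If $\Omega$ is an interval, almost every $c\in\mathcal C$ has ties of order $\log 2\ell$.

We need three lemmas, each of which assumes (A.I).

**Lemma 1.** The functions $Q(\cdot,a;c)$ are Lipschitz, uniformly for $c$ in bounded subsets of $\mathcal C$. They are also Lipschitz in $c$, uniformly in $x$.

**Proof.** Put $d(x,x')=\sup_w\lambda^{-|w|}|T_wx-T_wx'|$, the empty word included. Then $|x-x'|\le d(x,x')\le L|x-x'|$, and each $T_{a\theta}$ contracts $d$ by the factor $\lambda$. Consequently

$$\operatorname{Lip}_d h(\cdot,a,v)\le \operatorname{Lip}c+|\Theta|\,\|v\|\operatorname{Lip}p+\beta\lambda\operatorname{Lip}_d v .$$

The same bound holds for $U_*v$. Since $\|U_*^n0\|\le\|c\|/(1-\beta)$, the functions $U_*^n0$ have uniformly bounded Lipschitz constants. The bound passes to $v^*$ and then to $Q$. The second assertion follows from $\|v^*_c-v^*_{c'}\|\le\|c-c'\|/(1-\beta)$. ∎

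Let $F\subset\Omega$ and let $\sigma:F\to\mathbb R$ be Lipschitz. Denote by $\nu_s(m,r)$ the largest number, over all paths of length $m$, of times $t\in\{1,\dots,m\}$ at which

$$x_t\in F\quad\text{and}\quad|\sigma(x_t)-s|\le r.$$

We seek bounds of the following form, with $0<\rho<1$ and integers $K\ge2$, $m_0\ge1$:

$$\nu_s\big(K^jm_0,\ \rho^{K^jm_0}\big)\le(K-1)^jm_0\qquad(j=0,1,\dots).\tag{3}$$

**Lemma 2.** Let $0<\alpha<1$ and $\rho=\sqrt\lambda$. There is $K\ge4$, depending only on $\alpha,\lambda,B$, such that every $s$ outside a set of Hausdorff dimension at most $\alpha$ satisfies (3) for some $m_0$.

**Proof.** *Step 1: the numbers indicated by a word.* Say that a word $w$ of length $2m$ *points to* $s$ if there are $t$ with $m<t\le2m$ and $z\in F\cap T_{w_1\cdots w_t}(\Omega)$ such that $|\sigma(z)-s|\le\rho^m$.

For fixed $w$ and $t$, the possible values $\sigma(z)$ form a set of diameter at most $\operatorname{Lip}(\sigma)L\lambda^m\operatorname{diam}\Omega$. This is at most $\rho^m$ when $m$ is large. The numbers to which $w$ points then lie in $m$ intervals of length $3\rho^m$. Hence $w$ points into at most $4m$ intervals of the grid

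$$\mathcal G_m=\{[i\rho^m,(i+1)\rho^m):i\in\mathbb Z\}.$$

*Step 2: counting words whose halves agree.* Choose an integer $D\ge1$ with $B\rho^{\alpha D/8}<1$, and put $K=2^{D+1}$. Let $m$ be so large that Step 1 applies to every $m'\ge m$, and $4m'\le\rho^{-\alpha m'/2}$ for all such $m'$. Put $n_i=2^im$.

We define sets $W_i$ of words of length $2n_i$ for $0\le i\le D$. Let $W_0$ contain all words of length $2m$. Given $W_i$ and $I\in\mathcal G_{n_i}$, let $f_i(I)$ be the number of words of $W_i$ which point into $I$. By Step 1,

$$\sum_I f_i(I)\le4n_i|W_i|.$$

Call $I$ *heavy* if $f_i(I)>\rho^{\alpha n_i}|W_i|$. There are at most $4n_i\rho^{-\alpha n_i}$ heavy intervals.

Let $W_{i+1}$ consist of the concatenations $ww'$ such that $w,w'\in W_i$ point into a common interval of $\mathcal G_{n_i}$ which is not heavy. Then

$$|W_{i+1}|\le\sum_{I\text{ not heavy}}f_i(I)^2\le4n_i\rho^{\alpha n_i}|W_i|^2\le\rho^{\alpha n_i/2}|W_i|^2 .$$

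Induction gives $|W_i|\le(B\rho^{\alpha i/8})^{2n_i}$. Therefore $W_D$ is empty.

*Step 3: the exceptional set.* Let $E_m$ be the union of the heavy intervals at the levels $i<D$. Let $E$ consist of the numbers belonging to infinitely many $E_m$. For $\alpha'>\alpha$, the $\alpha'$-th powers of the lengths of all heavy intervals have sum at most

$$\sum_m\sum_{i<D}4\cdot2^im\,\rho^{(\alpha'-\alpha)2^im}<\infty .$$

Every tail of this family covers $E$. Thus $E$ has Hausdorff dimension at most $\alpha$.

*Step 4: every long path has an empty block.* Suppose $s\notin E_m$. Divide the times of a path of length $Km=2n_D$ into $K$ consecutive blocks of length $m$. Assume that every block contains a time with $x_t\in F$ and $|\sigma(x_t)-s|\le\rho^{Km}$.

For each $i\le D$, cut the word of the path into consecutive pieces of length $2n_i$. The second half of each piece contains a block, and $\rho^{Km}\le\rho^{n_i}$. So every piece points to $s$.

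The pieces of level 0 belong to $W_0$. At each level $i<D$, the grid interval containing $s$ is not heavy. By induction, all pieces of level $i$ belong to $W_i$ for $i\le D$. This contradicts $W_D=\emptyset$.

Some block therefore contains no such time, and

$$\nu_s(Km,\rho^{Km})\le(K-1)\,\nu_s(m,\rho^m).$$

For $s\notin E$ this holds for all $m$ from some $m_0$ onward. Iteration gives (3). ∎

**Lemma 3.** If $\Omega$ and $F$ are intervals of positive length, almost every $s$ satisfies (3) with $K=2$, $\rho=(2B)^{-2}$ and some $m_0$.

**Proof.** Let $\mu$ be the image under $\sigma$ of Lebesgue measure on $F$. Its distribution function is bounded and differentiable almost everywhere. Hence almost every $s$ belongs, for some integer $\Lambda$, to

$$S_\Lambda=\{s:\mu([s-u,s+u])\le\Lambda u\text{ for all }u>0\}.$$

Fix $\Lambda$. There is an integer $C_1\ge2$ such that, for $s\in S_\Lambda$ and $0<u\le1$,

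$$\{x\in F:|\sigma(x)-s|\le2u\}\ \text{ is covered by $C_1$ intervals of length }u.\tag{4}$$

To see this, take a maximal subset of this set with mutual distances greater than $u/2$. The $u/4$-neighborhoods of its points in $F$ are disjoint, and each has length at least $\min(u/4,|F|)$. Their images lie within $(2+\operatorname{Lip}\sigma)u$ of $s$. The definition of $S_\Lambda$ now bounds their number.

For a nonempty word $w$, put $r=\rho^{|w|}$. Let $Z_w$ be the set of $s\in S_\Lambda$ having a *witness* $x$, by which we mean

$$x,\ T_wx\in F,\qquad|\sigma(x)-s|\le r,\qquad|\sigma(T_wx)-s|\le r.$$

Put $\omega=C_1^{-2}$, and let $w$ be so long that $\operatorname{Lip}(\sigma)L\lambda^{|w|}\le\omega/2$.

Let $I$ be an interval of length $u$, where $4r/\omega\le u\le1$, containing a point $s_0\in Z_w$. All witnesses for points of $I\cap Z_w$ satisfy $|\sigma(x)-s_0|\le2u$. By (4) they lie in $C_1$ intervals of length $u$. Applying $\sigma\circ T_w$ to these witnesses covers $I\cap Z_w$ by $C_1$ intervals of length $\omega u/2+2r\le\omega u$.

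Start with $C_2$ unit intervals covering the 1-neighborhood of $\sigma(F)$. Repeat the preceding step $j$ times, where $j$ is the largest integer with $\omega^j\ge4r$. The outer measure of $Z_w$ is then at most

$$C_2(C_1\omega)^j=C_2\omega^{j/2}\le2C_1C_2(2B)^{-|w|}.$$

This is summable over all words. By the Borel–Cantelli lemma, for almost every $s\in S_\Lambda$ there is $m_0$ such that $s\notin Z_w$ whenever $|w|\ge m_0$.

Two times $t<t'$ of a path counted by $\nu_s(m,\rho^m)$ put $s$ in some $Z_w$ with $|w|=t'-t$. Hence $t'-t<m_0$, and $\nu_s(m,\rho^m)\le m_0$ for every $m$. ∎

**Proof of Theorem 1.** For each pair of actions, finitely many balls from (A.II) cover $\Omega$. It therefore suffices to fix $a,b,F,\psi,\kappa$ and count the times with

$$x_t\in F,\qquad|G(x_t;c)|\le M\beta^{\ell-t}.\tag{5}$$

Consider a line $c=c_0+s\psi$. By (1) and continuity, each $x\in F$ has a unique number $\sigma(x)$ with $G(x;c_0+\sigma(x)\psi)=0$. Moreover,

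$$\kappa|s-\sigma(x)|\le|G(x;c_0+s\psi)|.\tag{6}$$

Taking $s=0$ shows that $\sigma$ is bounded. Taking $s=\sigma(x')$ and using Lemma 1 shows that $\sigma$ is Lipschitz.

Thus (3) holds for almost every $s$. In case (i) this follows from Lemma 2 with $\alpha=1/2$, and in case (ii) from Lemma 3. Fix such an $s$ and put $m_j=K^jm_0$. Choose an integer $\xi\ge1$ with $(M/\kappa)\beta^{\xi m}\le\rho^m$ for all $m\ge1$.

The times $t\ge1$ with $\xi m_j\le\ell-t<\xi m_{j+1}$ form at most $\xi(K-1)$ runs of at most $m_j$ consecutive times. At these times, (5) and (6) imply $|\sigma(x_t)-s|\le\rho^{m_j}$. By (3), the total number of times satisfying (5) is at most

$$1+\xi m_0+\sum_{j:\ \xi m_j\le\ell}\xi(K-1)^{j+1}m_0 .$$

For $K\ge4$ this is $O(\ell^{1-\zeta})$, where $1-\zeta=\log(K-1)/\log K$. For $K=2$ it is $O(\log2\ell)$.

It remains to pass from lines to $\mathcal C$. Fix integers $\ell,M,C$. The costs for which some path has more than $Cf(\ell)$ times satisfying (5) form a closed set, by compactness and continuity. So the exceptional set is Borel. It meets every line parallel to $\psi$ in a null set, and Fubini's theorem completes the proof. ∎

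**Remark 1.** Suppose there are two actions and (1) holds with $F=\Omega$. Let $\alpha\downarrow0$ in Lemma 2. On every line parallel to $\psi$, all costs outside a set of Hausdorff dimension zero then have ties of order $\ell^{1-\zeta}$, for some $\zeta>0$ depending on the cost.

## 3. Examples

Consider a POMDP with $N\ge2$ hidden states, transition matrices $P^a$, and signal probabilities $\gamma^a_{j\theta}$. Let $\Omega$ be the simplex of probability row vectors, and put $\Gamma^a_\theta=\operatorname{diag}_j(\gamma^a_{j\theta})$. Then

$$p(\theta|x,a)=xP^a\Gamma^a_\theta\mathbf 1,\qquad T_{a\theta}x=\frac{xP^a\Gamma^a_\theta}{p(\theta|x,a)}.$$

Call $a$ a *restart* if every $P^a\Gamma^a_\theta$ has rank at most one. Replacement of a machine is a restart, and so is an inspection which reveals the state. For a restart, $T_{a\theta}$ is constant where it is defined, and we extend it as a constant. For a signal which is impossible under $a$, we take any constant map.

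**Lemma 4.** If every action is a restart or has a transition matrix with all entries positive, then (A.I) holds.

**Proof.** Words containing a constant map need no argument. For the others we use Birkhoff's theorem [3]: a linear map which sends the open positive cone into a subset of diameter $\Delta<\infty$ in Hilbert's projective metric contracts that metric by $\tanh(\Delta/4)$.

Let $Y$ be the convex hull of the rows of the positive matrices $P^a$. It is a compact subset of the open simplex. On $Y$, Hilbert's metric is bounded and equivalent to the Euclidean metric.

Each map $x\mapsto x\Gamma^a_\theta P^{a'}$ occurring inside the word takes its normalized values in $Y$. These maps therefore have a common contraction factor below one. The initial map $x\mapsto xP^a$ is Lipschitz into $Y$. The final multiplication by $\Gamma^a_\theta$, followed by normalization, is Lipschitz on $Y$. ∎

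The following test verifies (1).

**Lemma 5.** Let $\psi\ge0$ vanish for all actions except $b$, with $\psi(\cdot,b)=1$ on $F$. Suppose that the expected discounted sum of $\psi$ is at most $H<1/\beta$ for every policy and initial state. Then (1) holds for every $a\ne b$, with $\kappa=1-\beta H$.

**Proof.** Using a policy which is optimal for $c$, we get $0\le v^*_{c+s\psi}-v^*_c\le Hs$. On $F$, the value $Q(x,b)$ therefore rises by at least $s$, and $Q(x,a)$ by at most $\beta Hs$. ∎

We now show that the conclusions of Theorem 1 hold in three models.

**Model A. Linear costs with $\beta<1/2$**

Let every $P^a$ be positive, and let $\mathcal C$ be the space of linear costs $c(x,a)=c^a\cdot x$. Constants are linear on the simplex, so the indicator of an action $b$ belongs to $\mathcal C$. Lemma 5 applies to it with $F=\Omega$ and $H=1/(1-\beta)<1/\beta$. Thus (A.I) and (A.II) hold.

**Model B. Operation, inspection and replacement, with any $\beta$**

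Let one action have a positive transition matrix, and let all the others be restarts. Again $\mathcal C$ is the space of linear costs. These are the actions used in the maintenance models of Ross [15] and Sawaki [17, Model 3]. Positivity is an additional hypothesis here.

Form an auxiliary program with the same maps $T_{a\theta}$, but with $p(\theta|x,b)=0$ for each of the designated restarts $b$. Such an action can then be used only once. Lemma 5 applies to its indicator with $F=\Omega$ and $H=1$. Every pair of actions contains such an action, so Theorem 1 applies to the auxiliary program.

Let $\tilde v$ be its optimal cost for $\tilde c\in\mathcal C$, and let $z_{b\theta}$ be the constant value of $T_{b\theta}$. Define $c=\Phi(\tilde c)$ by leaving the operating cost unchanged and setting

$$c(x,b)=\tilde c(x,b)-\beta\sum_\theta p(\theta|x,b)\,\tilde v(z_{b\theta}),$$

where $p$ denotes the original probabilities. This cost is linear in $x$. The function $\tilde v$ solves the original optimality equation for $c$, so the two programs have the same $Q$. They also have the same paths, and hence ties of the same order.

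The map $\Phi:\mathcal C\to\mathcal C$ is Lipschitz. It is onto, because a given $c$ is obtained from $\tilde c(\cdot,b)=Q(\cdot,b;c)$. A Lipschitz map of $\mathcal C$ into itself sends null sets to null sets. So the conclusions of Theorem 1 hold for the original program.

**Model C. Piecewise linear costs, with any $\beta$**

Given a triangulation of $\Omega$, let $\mathcal C$ consist of the costs which are continuous and affine on each simplex. Such costs can express a penalty for uncertainty; see Araya-López et al. [2]. We claim the following.

*For almost all $(P^a,\gamma^a)_{a\in A}$ and every $\beta<1$, there is $\varepsilon_0>0$ such that (A.I) and (A.II) hold whenever all simplices have diameter at most $\varepsilon_0$.*

We may assume that all entries of the data are positive, which gives (A.I). For a nonempty word $w$, the only fixed point $z_w$ of $T_w$ is the normalized Perron vector of a positive matrix. It is a real analytic function on the connected set of positive data.

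We first show that, for almost all data,

$$z_w\ne z_{w'}\quad\text{whenever $w$ and $w'$ begin with different actions.}\tag{7}$$

There are countably many pairs of words. By analyticity, it suffices to find one choice of data satisfying (7).

Choose positive matrices $\gamma^a$ with pairwise nonproportional columns. Choose positive probability vectors $\pi^a$ so that the $B$ normalized vectors $\pi^a\Gamma^a_\theta$ are distinct. Put $P^a=(1-\epsilon)\mathbf 1\pi^a+\epsilon I$. For small $\epsilon>0$, the maps $T_{a\theta}$ are injective and have disjoint images.

Suppose $z_w=z_{w'}=z$, and replace $w,w'$ by powers of equal length. From $T_wz=T_{w'}z$ we can identify and cancel the letters one at a time, beginning with the last. The two words are therefore equal, which proves (7).

Now fix data satisfying (7), a state $z$, and two actions. At least one of the actions, say $b$, begins no word which fixes $z$. Choose $\tau$ with $\beta^\tau<1-\beta$. By continuity, there is an open ball $O$ about $z$, of some radius $2r$, such that $T_wO\cap O=\emptyset$ for all words of length less than $\tau$ beginning with $b$.

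For each pair of actions, finitely many of the concentric open balls of radius $r$ cover $\Omega$. Let $\varepsilon_0$ be one third of the smallest radius $r$ used in these covers.

For one of these balls, define $\psi(\cdot,b)$ to be 1 at the vertices within $r+\varepsilon_0$ of $z$ and 0 at the other vertices, and interpolate affinely. Let $\psi$ vanish for the other actions. Then $0\le\psi\le1$. The function $\psi(\cdot,b)$ equals 1 on the ball of radius $r$ and vanishes outside $O$.

On any path, two times at which $\psi$ is positive are at least $\tau$ apart. Lemma 5 applies with $H=1/(1-\beta^\tau)<1/\beta$. This proves the claim.

## 4. Algorithm and Its Rate of Convergence

We use the algorithm of [17], indexed from its first improvement step and with the stopping test omitted.

**Algorithm**

Choose $k_n\in\{1,2,\dots,\infty\}$ for $n\ge0$, and a bounded function $y^0\ge U_*y^0$. For $n=0,1,\dots$:

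(i) Choose any policy $\delta^n$ with $U_{\delta^n}y^n=U_*y^n$.

(ii) Set $y^{n+1}=U_{\delta^n}^{k_n}y^n$, where $U_\delta^\infty y=v^\delta$.

In Models A–C, suppose that $y^0$ is piecewise linear and all $k_n$ are finite. Then the policies can be chosen piecewise constant, and all $y^n$ are piecewise linear [17, Theorem 1]. Our estimates allow any choice in step (i).

If $U_*y^n\le y^n$, monotonicity shows that $U^i_{\delta^n}y^n$ decreases to $v^{\delta^n}$ as $i\to\infty$. It also gives $U_*y^{n+1}\le y^{n+1}$. By induction, as in [17, Theorem 2],

$$v^*\le v^{\delta^n}\le y^{n+1}\le U_*y^n\le y^n .$$

Every bound on $y^n-v^*$ therefore bounds the loss of $\delta^n$ as well. Put $M=\|y^0-v^*\|$.

**Lemma 6.** Let $n\ge1$ and $y^n(x)>v^*(x)$. There are a path $x=x_0,\dots,x_\ell$ with $\ell\ge1$ and a set $J\subset\{0,\dots,n-1\}$ such that

(i) $y^n(x)-v^*(x)\le M\beta^\ell$;

(ii) $\ell\ge\sum_{j<n,\ j\notin J}k_j$;

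(iii) at least $|J|$ times of the path satisfy (2).

**Proof.** Put $e_{j,i}=U^i_{\delta^j}y^j-v^*$. These functions lie between $0$ and $M$ and decrease with $i$. For $a=\delta^j(z)$ and $i\ge1$,

$$e_{j,i}(z)=Q(z,a)-v^*(z)+\beta\sum_\theta p(\theta|z,a)\,e_{j,i-1}(T_{a\theta}z).\tag{8}$$

This includes $i=\infty$, with $\infty-1=\infty$.

We construct the path together with a counter $(j,i)$, which starts at $(n-1,k_{n-1})$. At $x_t$, write $E_t=e_{j,i}(x_t)$ and $a=\delta^j(x_t)$.

*Case 1: $Q(x_t,a)=v^*(x_t)$.* By (8), some $\theta$ satisfies $E_t\le\beta e_{j,i-1}(T_{a\theta}x_t)$. Move to $T_{a\theta}x_t$ and set the counter to $(j,i-1)$.

*Case 2: $Q(x_t,a)>v^*(x_t)$.* Put $j$ in $J$. By (8), $g(x_t)\le E_t$. For an optimal action $b$ at $x_t$,

$$E_t\le e_{j,1}(x_t)=(U_*y^j-v^*)(x_t)\le\beta\sum_\theta p(\theta|x_t,b)\,e_{j,0}(T_{b\theta}x_t).$$

Choose $\theta$ with $E_t\le\beta e_{j,0}(T_{b\theta}x_t)$. Move to $T_{b\theta}x_t$ and set the counter to $(j,0)$.

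A counter $(j,0)$ with $j\ge1$ is replaced at once by $(j-1,k_{j-1})$, which denotes the same function. We stop at $(0,0)$.

We have $E_0>0$ and $E_t\le\beta E_{t+1}$, and every $E_t$ is at most $M$. So the construction stops at a finite time $\ell$, and $E_t\le M\beta^{\ell-t}$. This gives (i) and (iii). For each $j\notin J$, the path takes exactly $k_j$ steps with first counter entry $j$. This gives (ii). ∎

**Theorem 2.** (i) Suppose that the cost has ties of order $\ell^{1-\zeta}$, where $0<\zeta<1$. Put $\eta=\zeta/2$. For every $y^0$ there is $C$, independent of the $k_j$ and of the choices of policies, such that

$$\|y^n-v^*\|\le M\beta^{(1-Cn^{-\eta})S_n},\qquad S_n=\sum_{j<n}\min(k_j,n^\eta),\qquad n\ge1.\tag{9}$$

(ii) Suppose that the cost has ties of order $\log2\ell$, and that $k_j\ge2^j$ for all $j$. For every $y^0$ there is $q>1$ such that

$$\|y^n-v^*\|\le M\beta^{q^n}\qquad\text{for all large }n.\tag{10}$$

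**Proof.** Apply Lemma 6 at any state with positive error. It suffices to bound $\ell$ from below.

(i) We have $|J|\le C\ell^{1-\zeta}$, and hence $\ell\ge S_n-Cn^\eta\ell^{1-\zeta}$. If $\ell\ge S_n$ we are done. Otherwise, since $S_n\ge n$,

$$\ell\ge S_n\big(1-Cn^\eta S_n^{-\zeta}\big)\ge S_n(1-Cn^{-\eta}).$$

(ii) If some $j$ with $n/2-1\le j<n$ is not in $J$, then $\ell\ge2^{n/2-1}$. Otherwise $n/2\le|J|\le C\log2\ell$. In both cases $\ell$ is at least exponential in $n$. ∎

Combining Section 3 with Theorem 2 gives the main result.

**Theorem 3.** Consider a POMDP and a space of costs of one of the following kinds.

(A) All transition matrices are positive, $\beta<1/2$, and the costs are linear.

(B) One action has a positive transition matrix, the others are restarts, $\beta<1$, and the costs are linear.

(C) The transition and signal probabilities lie outside a fixed null set, and $\beta<1$. The costs are continuous and affine on the simplices of a fixed triangulation, which is fine enough for these data and this $\beta$.

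Then there is $\eta>0$ such that (9) holds for almost every cost, every starting function $y^0\ge U_*y^0$, and every sequence $(k_j)$. If there are two hidden states, then for almost every cost (10) also holds whenever $k_j\ge2^j$ for all $j$.

If $k_j\ge j+1$, and in particular for policy improvement, then $S_n\sim n^{1+\eta}$. So $\|y^n-v^*\|^{1/n}\to0$, which is the sense in which the convergence is superlinear. This and (10) give the iteration counts in Section 1.

**Remark 2.** If $k_j$ is a finite constant, or if $k_j\le(j+1)^\eta$ for all $j$, then $S_n=k_0+\dots+k_{n-1}$ for large $n$. The exponent in (9) is then asymptotically exact. Indeed, in a POMDP we have $U_\delta(v^*+u)\ge v^*+\beta u$ for every constant $u>0$. A start with $y^0\ge v^*+u$ therefore gives

$$y^n-v^*\ge u\,\beta^{k_0+\dots+k_{n-1}}.$$

**Corollary.** Consider a machine which is either operated, with a positive transition matrix and a fixed linear cost, or replaced at cost $R$. Replacement draws the new state from a fixed distribution. For each $\beta<1$, policy improvement converges superlinearly for all $R$ outside a set of Hausdorff dimension zero.

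**Proof.** Apply Remark 1 to the auxiliary program of Model B, on the line where replacement has constant cost $s$. The signal probabilities after replacement do not depend on $x$. So $\Phi$ maps this line onto the line of constant replacement costs $R$. Lipschitz maps do not increase Hausdorff dimension. Now apply Theorem 2(i). ∎

## 5. Slow Examples and Conclusion

**Example 1. Exceptional costs exist.** Fix $0<\mu<1$. Take four hidden states and a single signal, and put $u_i=x_i-1/4$ for $i=1,2,3$. The actions are given in Table I.

TABLE I

| action | next $(u_1,u_2,u_3)$ | cost |
|---|---|---|
| wait | $(\mu u_1,\ \mu u_2,\ \mu^2u_3)$ | $u_1$ |
| sell | $(0,0,0)$ | $u_3-u_2$ |
| quit | $(0,0,0)$ | $0$ |

The costs are linear on the simplex. Each of the three affine maps sends the simplex into its interior, and so is given by a positive stochastic matrix. For "wait", this holds because the first three new coordinates are positive and have sum at most $\mu+(1-\mu)(3+\mu)/4<1$. The example belongs to Model B, and also to Model A when $\beta<1/2$.

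Start from $y^0=0$, the cost of always quitting. Every $y^n$ vanishes at $u=0$. We claim that $y^n$ also vanishes on

$$X_n=\{x:\ u_1>0,\ \ 0<u_2\le\mu^nu_3\}.$$

This is clear for $n=0$. Assume it for $n$, and let $x\in X_{n+1}$. Waiting leads into $X_n$, so its loss against $y^n$ is $u_1>0$. Selling has loss $u_3-u_2>0$. Hence $\delta^n$ must quit at $x$, and $y^{n+1}(x)=0$ whatever $k_n$ is. This proves the claim.

Take $u_3=1/10$ and $u_2=\mu^n/10$, and let $u_1\downarrow0$. Comparison with the plan which waits $n+1$ times and then sells gives

$$\|y^n-v^*\|\ge\frac{\beta\mu(1-\mu)}{10}\,(\beta\mu^2)^n\tag{11}$$

for every sequence $(k_n)$. Since $\mu$ may be close to 1, policy improvement can be almost as slow as successive approximation.

**Example 2. Forgetting cannot be omitted.** Add to Example 1 a hidden label in $\{1,\dots,13\}$ which never changes. A linear cost is now a list of thirteen vectors $c^{(1)},\dots,c^{(13)}\in\mathbb R^{12}$, one for each label.

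Consider the nonempty open set of lists whose convex hull contains the cost $\bar c$ of Table I in its interior. For each such list, choose a probability vector $\pi$ with $\sum_j\pi_jc^{(j)}=\bar c$. The beliefs $x\otimes\pi$ form an invariant copy of Example 1.

Start again from the cost of always quitting. Then (11) holds on this whole open set of costs. For $\beta<1/2$, (A.II) still holds by Lemma 5, so only (A.I) fails.

For the models of Theorem 3, the choice of $k_n$ can thus be described as follows. At exceptional costs, further evaluation may gain almost nothing. At almost every cost, a fixed $k$ improves the rate from $\beta$ to $\beta^k$, and $k_n\to\infty$ makes the convergence superlinear. Finite values of $k_n$ suffice, so the algorithm stays within the piecewise linear functions.

Two questions remain. Our exponent $\eta$ is small, and we do not know whether (10) holds with more than two hidden states. We have also not proved the theorem for general positive POMDPs with purely linear costs and $\beta\ge1/2$. There a change in the cost of an action can be offset by its later uses, and our verification of (A.II) does not apply.
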